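# Collaborative Game Tree Search with Limited Interaction: Tight Round Bounds at Every Fixed Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tao, Zhang and Zhou (FOCS 2019) showed that $K$ agents can find the best arm of a bandit almost $K$ times faster than one agent, using about $\ln K$ rounds of interaction. One of their motivating applications is Monte Carlo tree search, where the arms are the leaves of a game tree. We determine how far their result extends to this setting. For trees of any fixed depth $d$, a speedup of $K/\mathrm{polylog}\,K$ takes $\Theta((\ln K/\ln\ln K)^d)$ rounds, when the tree size and the time budget are polynomial in $K$. More generally, the best speedup in $R$ rounds is $K^{1-\Theta(R^{-1/d})}$, up to logarithmic factors. If the depth may grow, then $2^{\Omega(\sqrt{\ln K})}$ rounds are necessary. The lower bounds rest on an information inequality which says that pulls made below a node reveal little about that node until many rounds later.

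## 1 Introduction

Learning tasks are often too large for one machine, and machines that share a task must pay for every synchronization. For best arm identification this price is small. Tao, Zhang and Zhou [18] proved that $O(\ln K)$ rounds give $K$ agents a nearly linear speedup, whatever the number of arms and the gaps, and that $\Omega(\ln K/\ln\ln K)$ rounds are needed. They name move selection in game engines as an application. A bandit, however, models a game in which the opponent never replies. In this paper we ask whether logarithmically many rounds still suffice once replies are taken into account. They do not: *every level of the game multiplies the round complexity by another factor of $\ln K/\ln\ln K$.*

**Best Move Identification.** We use the standard model of [19, 4, 12]. A *game tree of depth $d$* is a known rooted tree whose $n$ leaves all have depth $d$ and whose root has at least two children. Each leaf $\ell$ is an arm with rewards in $[0,1]$ and unknown mean $\mu_\ell$.

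The value of a leaf is $V(\ell)=\mu_\ell$. An internal node at even depth is a *max node*, and its value is the largest value of a child. An internal node at odd depth is a *min node*, and takes the smallest value. The task is to find the *best move*, that is, the child of the root with the largest value. We assume that it is unique. The case $d=1$ is best arm identification.

**Collaborative Best Move Identification.** We work in the fixed-time model of [18]. There are $K$ agents with shared randomness. Within a round each agent pulls leaves adaptively and sees only its own outcomes. Between rounds the agents may exchange everything they know. The length of a round is the largest number of pulls that an agent makes in it, and may depend on the outcomes. The lengths must add up to at most a given budget $T$. At the end all agents must name the best move.

**Speedup in Game Tree Search.** As in [10], we measure speedup against an instance complexity that one agent can achieve. Fix a threshold $\theta\in[0,1]$ different from all leaf means. A child $c$ of a max node is *decisive* if $V(c)>\theta$, and a child of a min node is decisive if $V(c)<\theta$. One decisive child settles on which side of $\theta$ its parent lies. The *cost* of a node is

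$$
C_\theta(v)=\begin{cases}(\mu_v-\theta)^{-2}&\text{if $v$ is a leaf,}\\[2pt] \sum_c C_\theta(c)&\text{if $v$ is internal and has no decisive child,}\\[2pt] \displaystyle\min_{s}\ \frac{\sum_c\min\{C_\theta(c),s\}}{\#\{c\text{ decisive}: C_\theta(c)\le s\}}&\text{otherwise.}\end{cases}\tag{1}
$$

Here $c$ ranges over the children of $v$, and $s$ over the numbers that make the denominator positive. All costs are at least $1$.

For large $s$, the last line bounds the cost of randomized alpha–beta search [16], which tries children in random order until one is decisive. A smaller $s$ lets the search abandon expensive children, as in the restart strategies of [15]. The complexity of the instance is

$$
H=\inf_\theta\sum_{c\text{ child of the root}}C_\theta(c),
$$

where $\theta$ lies strictly between the values of the two best moves. For $d=1$ this is within a factor $8$ of the usual $\sum_{i\ge2}\Delta_i^{-2}$.

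An algorithm has *speedup $K/\alpha$* if it is correct with probability at least $2/3$ whenever $T\ge\alpha\max\{1,H/K\}$.

**Our Contributions.** Table 1 lists the results. For fixed $d$, hidden constants may depend on $d$, and a tilde hides powers of $\ln(nKT)$.

| problem | speedup | number of rounds | UB/LB | ref. |
|---|---|---|---|---|
| best arm ($d=1$) | $\tilde\Omega(K/\alpha)$ | $O(\ln K/\ln\alpha)$ | UB | [18] |
| | $K/\alpha$ | $\Omega\big(\frac{\ln K}{\ln\alpha+\ln\ln K}\big)$ | LB | [18] |
| fixed depth $d$ | $\tilde\Omega(K/\alpha)$ | $O\big((\ln K/\ln\alpha)^d\big)$ | UB | **new** |
| | $K/\alpha$ | $\Omega\big(\big(\frac{\ln K}{\ln\alpha+\ln\ln K}\big)^d\big)$ | LB | **new** |
| depth $\Theta(\sqrt{\ln K})$ | $K/2^{\sqrt{\ln K}}$ | $2^{\Omega(\sqrt{\ln K})}$ | LB | **new** |

*Table 1: Round-speedup tradeoffs in the fixed-time setting, for $2\le\alpha\le K$.*

1. *A lower bound at every depth* (Theorem 1). The $O(\ln K)$ round bound of [18] already fails at depth two. No polylogarithmic bound holds for all depths.

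2. *A matching algorithm at every fixed depth* (Theorem 9). Its number of rounds does not depend on the size of the tree or on the gaps. The two bounds agree up to a constant factor once $\alpha$ exceeds a power of $\ln K$ (Corollary 10).

3. *A way to compose round lower bounds.* We replace round elimination by a *delay inequality*. It is linear in the number of pulls, so it passes from the children of a node to the node itself. For $d=1$ it gives a short proof of the fixed-time lower bound of [18].

The lower bound does not depend on our choice of benchmark, since plain randomized alpha–beta search solves the hard instances quickly (Section 3.1). For $d=2$ we also show that $H$ is the optimal centralized complexity of every Bernoulli instance with means bounded away from $0$ and $1$, up to logarithmic factors (Section 5). For $d\ge3$ we make no such claim, and our upper bound is relative to $H$.

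**Related Works.** The collaborative model originates with Hillel et al. [5]. Beyond the best arm, Karpov, Zhang and Zhou [10] showed that finding the top $m$ arms costs an additive $\log(\log m/\log K)$ rounds. Karpov and Zhang [9] proved an $\Omega(\log n/\log\log n)$ round bound for agents that sample from different distributions. Agarwal et al. [1] studied algorithms that are non-adaptive within each round. The lower bounds in these works are at most logarithmic.

Game trees with noisy leaves have been studied for a single agent, with fixed confidence [19, 4, 12, 6] and with a fixed budget [13]. The elimination algorithm of [19] needs only logarithmically many phases. Its guarantee, however, charges every leaf, and gains nothing when a bad move has many refutations, so it can be far larger than $H$. Karp and Zhang [8] parallelized the search of noiseless game trees, with processors that synchronize at every step. We know of no earlier round-speedup tradeoff for game trees in the collaborative model.

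## 2 Techniques Overview

**Lower bound.** We start from the pyramid of [18]. A $B^{-i}$ fraction of the arms cost $B^i$ each to rule out, for $i=0,\dots,L$, and the best arm hides among the most expensive ones. An algorithm with a good speedup can afford level $i+1$ only after discarding level $i$. It therefore needs about $L$ rounds.

Now consider depth two. If a fraction $p$ of the replies refute a move, it is enough to search a sample of about $1/p$ replies. We let the replies form a pyramid with the refutations on top, so this search takes $L$ rounds. We then vary $p$ from move to move, so that the moves form a pyramid too. A move shows itself to be expensive only when a search ends without a refutation. The algorithm must then start again on a larger sample. This suggests $L^2$ rounds, and $L^d$ at depth $d$.

A proof must also rule out algorithms that overlap these searches. We show that the information gained about a node is bounded by a weighted count of the pulls below it, in which the pulls of the last $G$ rounds have a very small weight. Two lemmas lift this statement by one level and multiply $G$ by $L-1$.

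- The *climbing lemma* shows that a decisive child is unlikely to pass a level of the pyramid in fewer than $G$ rounds.
- The *direct sum lemma* adds the resulting bound over all children. It counts pulls under a distribution with no decisive child, in the spirit of the information-theoretic lower bound for set disjointness [2].

To handle adaptivity within a round we use an observation of [18]: when there are far fewer arms than agents, the outcomes seen by one agent look like fair coins.

**Upper bound.** Our algorithm computes confidence intervals for nodes, propagated as in [12]. It samples the children of a node at every scale, as in the brackets of [11]. It then gives growing budgets to fewer and fewer of them, as in sequential halving [7], which was applied recursively to trees in [3].

Run in parallel directly, this would take a number of rounds that depends on $n$ and the gaps. We avoid that by using the random partition of [5, 18] at every node. All small budgets are then handled in one round, and only about $\ln K/\ln\alpha$ budgets per level need cooperation.

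## 3 Lower Bounds for Fixed-Time Distributed Tree Search

This section proves our main result.

**Theorem 1.** *Let $d\ge1$ and $L\ge3$ be integers, let $\alpha\ge1$, and put $b=\lceil\alpha\rceil(300L)^{3d}$. Suppose $K\ge b^{16d(L+1)}$. For every $T\ge1$ there is a distribution over game trees of depth $d$ with the following properties.*

1. *Every tree in its support has at most $K^{1/4}$ leaves, all Bernoulli, and satisfies $H\le KT/\alpha$.*
2. *For every $K$-agent algorithm with time budget $T$, the probability that it outputs the best move using fewer than $(L-1)^d$ rounds is at most $0.02$.*

**Corollary 2.** *Let $K$ be large.*

1. *For fixed $d$ and $1\le\alpha\le K$, speedup $K/\alpha$ at depth $d$ requires $\Omega\big((\ln K/(\ln\alpha+\ln\ln K))^d\big)$ rounds in expectation.*
2. *For some $d=\Theta(\sqrt{\ln K})$, speedup $K/2^{\sqrt{\ln K}}$ at depth $d$ requires $2^{\Omega(\sqrt{\ln K})}$ rounds in expectation.*

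*Proof.* Take any $T\ge\alpha$. An algorithm with speedup $K/\alpha$ succeeds with probability at least $2/3$ on the distribution of Theorem 1. Hence it uses at least $(L-1)^d$ rounds with probability more than $1/2$.

For item 1, let $L$ be a small constant multiple of $\ln K/(\ln\alpha+\ln\ln K)$, rounded down. If this is less than $3$, the claim is trivial. For item 2, let $L=3$ and let $d$ be a small constant multiple of $\sqrt{\ln K}$, rounded down. In both cases $16d(L+1)\ln b\le\ln K$. ∎

**Parameters.** Let $B=b^2$ and $N=B^{2L+2}$. Every internal node will have $N$ children, so $n=N^d=b^{4d(L+1)}\le K^{1/4}$. Define $W$ and $\epsilon>0$ by

$$
KT=\alpha(7L)^dW,\qquad W=\epsilon^{-2}B^{(d+1)(L+1)}.\tag{2}
$$

Since $B^{(d+1)(L+1)}\le n$ and $\alpha(7L)^d\le b\le n/2$, we have

$$
T\epsilon^2\le bn/K\le 1/(2n^2).\tag{3}
$$

### 3.1 The Hard Input Distribution

Each node other than the root has a *type* in $\{0,1,\dots,L+1\}$. We write $\star$ for the type $L+1$. Let $w$ be the distribution on types with

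$$
w_i=B^{-i}\quad(1\le i\le L),\qquad w_0=1-\sum_{i=1}^Lw_i\ge\frac12,\qquad w_\star=0 .
$$

For $0\le j\le L$, let $p_j=B^{-(L+1+j)}$. Obtain $w^{(j)}$ from $w$ by moving mass $p_j$ from type $L$ to type $\star$. Given the type of a node, its subtree is generated as follows.

- The children of a node of type $\star$ draw their types independently from $w$.
- The children of a node of type $j\le L$ draw their types independently from $w^{(j)}$.
- A leaf of type $j\le L$ is Bernoulli with mean $\frac12+(-1)^d\epsilon b^{-j}$. A leaf of type $\star$ is Bernoulli with mean $\frac12-(-1)^d\epsilon b^{-(L+1)}$.

**Input Distribution $\mathcal D$.** A uniformly random child $c^*$ of the root has type $\star$. The other children of the root draw their types independently from $w$.

Call a tree *typical* if both of the following hold.

- At every internal node other than the root, the number of children of each type is between half and twice its expectation given the type of the node.
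- The root has at most $2Nw_i$ children of each type $i\le L$.

The distribution in Theorem 1 is $\mathcal D$ conditioned on the tree being typical. It is invariant under permutations of siblings.

**Lemma 3.** *A tree drawn from $\mathcal D$ is typical with probability at least $0.999$. In a typical tree, $c^*$ is the best move and $H\le KT/\alpha$.*

*Proof.* Every nonzero expectation above is at least $Np_L=B$. By Chernoff and union bounds, the tree is atypical with probability at most $2n(L+2)e^{-B/8}$. This is below $0.001$, because $\ln n\le b$ and $B=b^2$.

Fix a typical tree and let $\theta=1/2$. By induction from the leaves, for a node $v$ at depth $k\ge1$, the number $(-1)^k(V(v)-\frac12)$ is negative if $v$ has type $\star$ and positive otherwise. So the decisive children are exactly those of type $\star$, and $c^*$ is the only move with value above $1/2$.

We claim that a node of height $h$ and type $j\le L+1$ has cost at most $a_hB^j$, where $a_h=(7L)^h\epsilon^{-2}B^{h(L+1)}$. This holds for leaves. At height $h\ge1$, a child has type $i$ with probability at most $B^{-i}$. The costs of the children therefore sum to at most $2(L+2)Na_{h-1}$.

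For type $\star$, this sum is at most $a_hB^{L+1}$. A node of type $j\le L$ has at least $B^{L+1-j}/2$ decisive children. Taking $s$ large in (1) bounds its cost by $4(L+2)B^{L+1+j}a_{h-1}\le a_hB^j$. This proves the claim.

In the same way, the costs of the children of the root sum to at most $2(L+2)Na_{d-1}\le(7L)^dW=KT/\alpha$. ∎

**Remark.** Typical trees are easy for randomized alpha–beta search, at any depth. Compare each visited leaf with $1/2$ by doubling its sample size until a Hoeffding interval excludes $1/2$. With probability $0.9$, the tests of all leaves $\ell$ are correct and use $O(C_{1/2}(\ell)\ln(KT))$ pulls each.

Evaluate every child of the root. At other nodes, visit the children in random order until one is decisive. If $k\ge1$ children are decisive, each child is visited with probability at most $1/k$. So the calculation in Lemma 3 also bounds the expected total cost of the visited leaves. By Markov's inequality, $O((KT/\alpha)\ln(KT))$ pulls suffice for error $1/3$.

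If $T\ge K$, every leaf costs at least $K$, and the agents can share each test evenly. They then finish in time $O((T/\alpha)\ln(KT))$ when rounds are free. The obstacle in Theorem 1 is thus the number of rounds.

### 3.2 Lower Bound for Non-Adaptive Algorithms

A *strategy* pulls leaves in batches. It has a random seed, which takes finitely many values and is independent of the input. The pulls of batch $r$ are a function of the seed and of the outcomes of earlier batches. The total number of pulls is bounded, and we pad the strategy with empty batches at the end.

The *view* at time $r$ consists of $r$, the seed, and the outcomes of the first $r$ batches. Let $Y_r$ be the number of pulls in these batches, so $Y_0=0$. Note that **the view at time $r$ determines $Y_{r+1}$**. All stopping times below are bounded and refer to these views.

For $0\le h\le d$, set

$$
G_h=(L-1)^h,\qquad \eta_h=\frac{(5L)^h}{b},\qquad m_h=\frac{\epsilon^{-2}}{5}\left(\frac{B^{L+1}}{600}\right)^{h}.
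$$

Then $1/b\le\eta_h\le1/2$. Our goal in this subsection is the following lemma.

**Lemma 4.** *Let $R=G_d-1$. On input distribution $\mathcal D$, a strategy with $R$ batches and at most $3RKT$ pulls outputs $c^*$ with probability at most $0.009$.*

Consider a strategy that works on the subtree of a single node of height $h\le d-1$. Write $P^j$ and $\mathbb E^j$ for probability and expectation when the node has type $j$. Write $\mathbb E^w$ when its type is drawn from $w$. Let $P^j_\tau$ be the law of the view at a stopping time $\tau$. For a given $\tau$ these laws have the same finite support, so their divergences are finite.

We write $\mathrm{Hel}(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. We will repeatedly use the following inequality, proved in Appendix A. If $0\le f\le t$, then

$$
\mathbb E_Pf\le2\,\mathbb E_Qf+2t\,\mathrm{Hel}(P,Q),\qquad\text{where }\ \mathrm{Hel}(P,Q)=\mathrm{Hel}(Q,P)\le\mathrm{KL}(P\|Q).\tag{4}
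$$

We say that the *delay inequality holds at height $h$* if, for every strategy, every $0\le j\le L$, and all stopping times with $\sigma\le\tau<\sigma+G_h$,

$$
\mathrm{KL}(P^\star_\tau\,\|\,P^j_\tau)\le\frac{\mathbb E^\star[Y_\sigma+\eta_hY_\tau]}{m_hB^j}.\tag{5}
$$

Pulls made after time $\sigma$ count only with weight $\eta_h$. We prove (5) by induction on $h$.

**The Base Case.**

**Lemma 5.** *The delay inequality holds at height $0$.*

*Proof.* Here $G_0=1$, so $\sigma=\tau$. The two means differ by at most $(1+1/b)\epsilon b^{-j}$, and $\epsilon\le1/n$ by (3). One pull therefore has divergence at most

$$
\frac{(1+1/b)^2\epsilon^2B^{-j}}{1/4-\epsilon^2}\le5\epsilon^2B^{-j}=\frac1{m_0B^j}.
$$

The chain rule gives (5). ∎

**The Induction Step.** The first lemma compares a node of type $\star$ with a node at the top of the pyramid. Its right-hand side counts the pulls spent on an *average* node.

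**Lemma 6 (Climbing Lemma).** *Suppose the delay inequality holds at height $h\le d-1$. Then for every strategy at height $h$, and all stopping times with $\sigma\le\tau<\sigma+G_{h+1}$,*

$$
\mathrm{Hel}(P^\star_\tau,P^L_\tau)\le\frac{200}{m_h}\,\mathbb E^w[Y_\sigma+\eta_{h+1}Y_\tau].
$$

*Proof.* Abbreviate $m_h,\eta_h,G_h$ to $m,\eta,G$. For a stopping time $\nu$, let $x_\nu=\mathbb E^w[Y_\nu]/m$. By the definition of $w$,

$$
\mathbb E^0Y_\nu\le2mx_\nu,\qquad\mathbb E^iY_\nu\le mB^ix_\nu\quad(1\le i\le L).\tag{6}
$$

For $t>0$, let $\nu[t]$ be the largest $r\le\nu$ with $Y_r\le t$. This is a stopping time, because $Y_{r+1}$ is known at time $r$. We have $Y_{\nu[t]}\le\min\{Y_\nu,t\}$. The view at time $\nu[t]$ determines both $\min\{Y_\nu,t\}$ and whether $Y_\nu>t$.

*Step 1: entering the pyramid.* Let $t_0=m/8$ and $q=\mathbb E^\star\min\{Y_\nu,t_0\}$. Apply (5) with $j=0$ and with both stopping times equal to $\nu[t_0]$. The divergence at that time is at most $2q/m$. By (4) and (6),

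$$
q\le4mx_\nu+2t_0\cdot 2q/m=4mx_\nu+q/2 .
$$

Thus $q\le8mx_\nu$, and so

$$
\mathbb E^\star\min\{Y_\nu/t,\,1\}\le64x_\nu\qquad\text{for every }t\ge m/8.\tag{7}
$$

*Step 2: passing one level.* For $1\le i\le L$, define two checkpoints $s_i=\eta mB^i$ and $u_i=mB^i/(4\eta)$. Since $1/b\le\eta\le1/2$,

$$
m/8\le s_1\le u_1\le s_2\le u_2\le\dots\le s_L .
$$

Let $\sigma_i=\tau[s_i]$ and $\tau_i=\min\{\tau[u_i],\,\sigma_i+G-1\}$. These are stopping times with $\sigma_i\le\tau_i<\sigma_i+G$. Let $\mathcal J_i$ be the event that level $i$ is passed quickly:

$$
\mathcal J_i=\{Y_\tau>u_i\text{ and }\tau[u_i]<\sigma_i+G\}=\{\tau_i<\tau\text{ and }Y_{\tau_i+1}>u_i\}.
$$

The second form shows that the view at time $\tau_i$ determines $\mathcal J_i$.

Put $D=\mathrm{KL}(P^\star_{\tau_i}\|P^i_{\tau_i})$. By (7), $\mathbb E^\star Y_{\sigma_i}\le64s_ix_\tau$. Since $Y_{\tau_i}\le u_i$, inequalities (4) and (6) give $\mathbb E^\star Y_{\tau_i}\le2mB^ix_\tau+2u_iD$. Substituting both bounds into (5),

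$$
D\le64\eta x_\tau+2\eta x_\tau+D/2 .
$$

Hence $D\le132\eta x_\tau$. By Markov's inequality and (6), $P^i(\mathcal J_i)\le mB^ix_\tau/u_i=4\eta x_\tau$. Now (4) gives

$$
P^\star(\mathcal J_i)\le8\eta x_\tau+2D\le272\eta x_\tau.\tag{8}
$$

*Step 3: reaching the top.* Let $\mathcal E=\{Y_\tau>s_L\}$. Suppose that $\mathcal E$ occurs, that $Y_\sigma\le s_1$, and that none of $\mathcal J_1,\dots,\mathcal J_{L-1}$ occurs. Then $\sigma_1\ge\sigma$, and $\sigma_{i+1}\ge\tau[u_i]\ge\sigma_i+G$ for all $1\le i<L$. It follows that $\tau\ge\sigma_L\ge\sigma+G_{h+1}$, contrary to the hypothesis. Therefore, by (7) and (8),

$$
P^\star(\mathcal E)\le P^\star(Y_\sigma>s_1)+\sum_{i=1}^{L-1}P^\star(\mathcal J_i)\le64x_\sigma+272(L-1)\eta x_\tau .
$$

*Step 4: staying below the top.* Let $D'=\mathrm{KL}(P^\star_{\sigma_L}\|P^L_{\sigma_L})$. Apply (5) with both stopping times equal to $\sigma_L$, and then (7). This gives $D'\le128\eta x_\tau$. The view at time $\sigma_L$ determines $\mathcal E$, so $P^L(\mathcal E)\le2P^\star(\mathcal E)+2D'$ by (4).

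Split the sum that defines $\mathrm{Hel}(P^\star_\tau,P^L_\tau)$ according to $\mathcal E$. Outside $\mathcal E$ we have $\tau=\sigma_L$, so these views contribute at most $D'$. The views in $\mathcal E$ contribute at most $P^\star(\mathcal E)+P^L(\mathcal E)$. In total,

$$
\mathrm{Hel}(P^\star_\tau,P^L_\tau)\le3D'+3P^\star(\mathcal E)\le192x_\sigma+816L\eta x_\tau\le200(x_\sigma+\eta_{h+1}x_\tau).\qquad∎
$$

**Lemma 7 (Direct Sum Lemma).** *If the delay inequality holds at height $h\le d-2$, then it holds at height $h+1$.*

*Proof.* Fix a strategy for a node of height $h+1$, a type $j\le L$, and stopping times $\sigma\le\tau<\sigma+G_{h+1}$. All laws in this proof are laws of the view at time $\tau$. For a child $c$, let $Y^c_r$ count the pulls made below $c$ in the first $r$ batches.

Let $P^{c,i}$ be the law when $c$ has type $i$ and the other children draw their types from $w$. Let $Q^c=\sum_iw^{(j)}_iP^{c,i}$. Note that $P^\star_\tau=\sum_iw_iP^{c,i}$.

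Under each of $P^\star_\tau$, $P^j_\tau$ and $Q^c$, the subtrees of the children are independent. So the probability of a view is the probability of its seed times one factor per child. The factor of $c$ is the likelihood of the outcomes recorded below $c$, averaged over the subtree of $c$. Writing $Z_c=Q^c/P^\star_\tau$, we obtain

$$
P^j_\tau/P^\star_\tau=\prod_cZ_c .
$$

We have $\mathbb E^\star Z_c=1$. Also $Z_c\ge1/4$, since $w^{(j)}_i\ge(1-1/B)w_i$ for every $i$.

For $y\ge1/2$ we have $y-1-\ln y\le(y-1)^2$. With $y=\sqrt z$, this gives $z-1-\ln z\le3(\sqrt z-1)^2$ for $z\ge1/4$. Therefore

$$
\mathrm{KL}(P^\star_\tau\|P^j_\tau)=\sum_c\mathbb E^\star[Z_c-1-\ln Z_c]\le3\sum_c\mathrm{Hel}(Q^c,P^\star_\tau)\le3p_j\sum_c\mathrm{Hel}(P^{c,\star},P^{c,L}).\tag{9}
$$

The last step uses the joint convexity of $\mathrm{Hel}$. The mixtures $Q^c$ and $P^\star_\tau$ agree except for a component of weight $p_j$, which is $P^{c,\star}$ in the first and $P^{c,L}$ in the second.

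Fix $c$. Draw the subtrees of its siblings with types from $w$, and add to the seed a sufficiently long table of rewards for their leaves. This yields a strategy for the subtree of $c$ alone. Its view determines the original view, so $\sigma$ and $\tau$ remain stopping times. When the type of $c$ is also drawn from $w$, the whole subtree is distributed as that of a node of type $\star$. Lemma 6 and data processing give

$$
\mathrm{Hel}(P^{c,\star},P^{c,L})\le\frac{200}{m_h}\,\mathbb E^\star[Y^c_\sigma+\eta_{h+1}Y^c_\tau].\tag{10}
$$

Insert (10) into (9). Since $\sum_cY^c_r=Y_r$ and $600p_j/m_h=1/(m_{h+1}B^j)$, we get (5) at height $h+1$. ∎

*Proof of Lemma 4.* By Lemmas 5 and 7, the delay inequality holds at height $d-1$. Define $P^{c,i}$ as above for the children $c$ of the root. Let $P$ and $\mathbb E$ refer to the experiment in which all these children draw their types from $w$. The argument for (10), with $\sigma=0$ and $\tau=R<G_d$, gives

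$$
\mathrm{Hel}(P^{c,\star},P^{c,L})\le200\eta_d\,\mathbb E[Y^c_R]/m_{d-1}.
$$

Since $P^{c,L}\le B^LP$, inequality (4) yields

$$
P^{c,\star}(\text{output}=c)\le2B^LP(\text{output}=c)+400\eta_d\,\mathbb E[Y^c_R]/m_{d-1}.
$$

Average over the $N$ children. By (2) and the identity $Nm_{d-1}=120W/600^d$, the success probability is at most

$$
\frac{2B^L}{N}+\frac{1200\,\eta_dRKT}{Nm_{d-1}}\le\frac2{B^{L+2}}+\frac{10\alpha(21000L^3)^d}{b}\le0.001+0.008.\qquad∎
$$

### 3.3 Lower Bound for Adaptive Algorithms

It remains to replace a round of adaptive agents by one batch.

**Lemma 8.** *Consider a deterministic $K$-agent algorithm with time budget $T$, and assume (3). There is a strategy with $R$ batches, each of at most $3KT$ pulls, with the following property. On every input with $n$ Bernoulli leaves whose means lie in $[\frac12-\epsilon,\frac12+\epsilon]$, it simulates the first $R$ rounds of the algorithm, except with probability at most $Rn^3/(4K)$.*

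*Proof.* Given the history of earlier rounds, each agent follows a decision tree of depth at most $T$. Let $y_\ell$ be the expected total number of pulls of leaf $\ell$ in this round if all outcomes were fair coins. The strategy can compute $y_\ell$ from the history, and $\sum_\ell y_\ell\le KT$.

The strategy pulls each leaf $\ell$ exactly $\lfloor y_\ell+2KT/n\rfloor$ times. It then runs the agents one after another, answering each pull with an unused sample from this batch. It gives up if the samples of some leaf run out. Until that happens, the simulation is exact.

Fix the input and the history. The true transcript of one agent has divergence at most $4T\epsilon^2$ from its fair-coin transcript. By Pinsker's inequality and (3), their total variation distance is at most $1/n$. So the true demand for leaf $\ell$ has mean at most $y_\ell+KT/n$.

This demand is a sum of $K$ independent variables in $[0,T]$, so its variance is at most $KT^2/4$. By Chebyshev's inequality it exceeds the supply with probability at most $n^2/(4K)$. A union bound over leaves and rounds completes the proof. ∎

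*Proof of Theorem 1.* Item 1 follows from Lemma 3. For item 2 we may fix the random bits of the algorithm, by averaging. Apply Lemma 8 with $R=G_d-1$, and let the strategy output the answer of the simulated algorithm if there is one. The simulation fails with probability at most $R/(4n)\le0.001$.

By Lemma 4, under $\mathcal D$ the algorithm outputs $c^*$ within $R$ rounds with probability at most $0.01$. Conditioned on the tree being typical, this probability is at most $0.01/0.999<0.02$. ∎

## 4 Fixed-Time Distributed Tree Search Algorithms

We now show that the exponent $d$ in Corollary 2 is the right one. In this section the tree may have any shape, and the rewards may have any distributions on $[0,1]$.

**Theorem 9.** *For every $d\ge1$ there is a constant $A_d$ such that the following holds, with $\lambda=\lceil A_d\ln(2nKT)\rceil$. For all integers $K\ge1$ and $\rho\ge2$, there is a $K$-agent algorithm that uses time at most $T$ and at most $(\lceil\log_\rho K\rceil+d+1)^d+1$ rounds. It outputs the best move with probability at least $1-(2nKT)^{-2}$ whenever*

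$$
T\ge4^d\rho^{d+2}\lambda^{4d+1}\max\{1,H/K\}.\tag{11}
$$

With $K=1$ and $\rho=2$, this is a centralized algorithm with running time $\tilde O(H)$.

**Corollary 10.** *Fix $d\ge1$ and $a\ge2$, and consider trees and budgets with $n,T\le K^a$. For large $K$ and $(\ln K)^{8d+3}\le\alpha\le K$, the smallest number of rounds that allows speedup $K/\alpha$ is $\Theta\big((\ln K/\ln\alpha)^d\big)$.*

*Proof.* The lower bound is Corollary 2, with $T=\lceil\alpha\rceil$. For the upper bound, note that $4^d\lambda^{4d+1}\le\sqrt\alpha$ for large $K$. Apply Theorem 9 with $\rho=\lfloor\alpha^{1/(2d+4)}\rfloor$. ∎

### 4.1 The Algorithm

Let $\Gamma=4\lambda^3\rho$ and $J=\lceil\log_\rho K\rceil$. Let $u\ge1$ be the largest power of $\rho$ such that $\rho\lambda^{d+1}\Gamma^du\le T$. If there is none, then (11) fails and we output an arbitrary move. Otherwise put $t_0=u\rho^J$, so that $Ku\le t_0\le\rho Ku$. Under (11) we have $u>H/K$, and hence $t_0>H$.

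The procedure $\mathrm{Enclose}(v,t)$ takes a node $v$ and a budget $t$ that is a power of $\rho$. It returns an interval for $V(v)$. To *refine a child $c$ with budget $s$* is to call $\mathrm{Enclose}(c,s)$ and intersect the result with the current interval of $c$. Every call uses fresh samples and fresh randomness.

> **Algorithm 1: $\mathrm{Enclose}(v,t)$**
>
> *Leaf.* Pull $v$ exactly $\lambda t$ times. Return the closed interval of radius $1/(3\sqrt t)$ around the empirical mean.
>
> *Max node.* Let $t'=\min\{t,u\}$. For each rate $p\in\{1,\frac12,\frac14,\dots,2^{-\lceil\log_2n\rceil}\}$, run a separate *trial*, in which every child starts with the interval $[0,1]$:
>
> 1. *Sampling.* Put each child in a set $S$ independently with probability $p$. Assign each member of $S$ independently to one of $t/t'$ groups, uniformly at random.
> 2. *Local phase.* In each group, for $s=1,\rho,\dots,t'$ in turn, refine with budget $s$ the $4\lambda\rho t'/s$ members with the largest upper endpoints.
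> 3. *Global phase.* For $s=\rho t',\rho^2t',\dots,\rho t$ in turn, refine with budget $s$ the $4\lambda\rho t/s$ members of $S$ with the largest upper endpoints.
>
> If a set has fewer members than requested, refine all of them. After the trials, let $[\underline V_c,\overline V_c]$ be the intersection of the intervals of $c$ over all trials. Return $[\max_c\underline V_c,\ \max_c\overline V_c]$.
>
> *Min node.* Proceed symmetrically. Refine the members with the smallest lower endpoints, and return $[\min_c\underline V_c,\ \min_c\overline V_c]$.

The algorithm calls $\mathrm{Enclose}(\text{root},t_0)$ and outputs the child $c$ of the root with the largest $\underline V_c$.

### 4.2 Time and Round Complexity

**Lemma 11.** *The algorithm can be run by $K$ agents in time $T$ and $(J+d+1)^d+1$ rounds. It makes at most $(d+1)KT$ calls, each with budget at most $KT$.*

*Proof.* A call at depth $k$ has budget at most $\rho^kt_0\le\rho^{d+1}Ku\le KT$. So, for large $A_d$, a call has at most $\lambda$ trials, and a trial uses at most $\lambda$ values of $s$. For each value of $s$, the budgets of the recursive calls of a trial add up to at most $4\lambda\rho t$. By induction, a call with budget $t$ at height $h$ makes at most $\lambda\Gamma^ht$ pulls. The same count bounds the local phase of one group, including all its recursive calls, by $\lambda\Gamma^hu$ pulls.

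Say that a call is *shared* if it is the root call or is made in the global phase of a shared call. A shared call has budget $t\ge u$. We cut shared calls into *jobs*, each of which is run by one agent within one round.

- A shared call at a leaf is cut into $t/u$ jobs of $\lambda u$ pulls. It takes one round.
- In a shared call at an internal node, the local phase of each group of each trial is one job. These jobs all run in one round. The global phases of all trials then proceed together, and the calls for one value of $s$ run simultaneously.

A global phase has $\log_\rho(t/u)+1\le J+d$ iterations. The number $r_h$ of rounds used by a shared call at height $h$ thus satisfies $r_0=1$ and $r_h\le1+(J+d)r_{h-1}$. Hence $r_d\le(J+d+1)^d\le\lambda^d$. One more round, without pulls, is used to give the answer.

The count in the first paragraph assigns each job a bound on its pulls that is known before its round starts. Each bound is at most $\lambda\Gamma^du$, and together they add up to at most $\lambda\Gamma^dt_0$. In each round, give each job in turn to the least loaded agent. The round then lasts at most the average load plus the largest job. The total time is at most

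$$
\lambda\Gamma^d\,(t_0/K+r_du)\le\lambda\Gamma^du\,(\rho+\lambda^d)\le\rho\lambda^{d+1}\Gamma^du\le T .
$$

Finally, every call leads to at least one pull, and different calls at the same height use different pulls. This bounds the number of calls. ∎

### 4.3 Correctness

Assume (11). Since $t_0>H$, we can fix a threshold $\theta$ between the two best moves for which the costs of the children of the root sum to at most $t_0$. Write $C=C_\theta$. By (1), $C(\text{root})\le t_0$. The algorithm does not know $\theta$.

Consider a call $\mathrm{Enclose}(v,t)$ at an internal node. Say that a trial is *good* if there is an $s^*\in[1,2t]$ such that the following hold, where $X_c=\min\{C(c),s^*\}$.

- **(a)** In every group, $\sum_c\min\{X_c,t'\}\le4\lambda t'$. Moreover $\sum_{c\in S}\min\{X_c,t\}\le4\lambda t$.
- **(b)** If $v$ has a decisive child, then $S$ contains a decisive child of cost at most $s^*$. Otherwise $S$ contains all children, and all have cost at most $s^*$.

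**Lemma 12.** *With probability at least $1-(2nKT)^{-2}$, every call at a leaf returns an interval containing its mean, and every call at an internal node with $C(v)\le t$ has a good trial.*

*Proof.* By Hoeffding's inequality, a call at a leaf fails with probability at most $2e^{-2\lambda/9}$.

Consider a call at an internal node with $C(v)\le t$. If no child is decisive, take $p=1$ and $s^*=t$. Then (b) holds, and $p\sum_cX_c\le t$.

Otherwise let $s_0$ attain the minimum in (1), and let $k$ be the corresponding denominator. Then $\sum_c\min\{C(c),s_0\}\le kt$. So at least $k/2$ decisive children have cost at most $s^*=\min\{s_0,2t\}$. Take the smallest rate $p\ge\min\{1,\lambda/k\}$. Then (b) fails with probability at most $e^{-\lambda/2}$. Also $p\le2\lambda/k$, so $p\sum_cX_c\le2\lambda t$.

In both cases, divide each sum in (a) by $t'$ or by $t$, as appropriate. The result is a sum of independent $[0,1]$ variables with mean at most $2\lambda$. It exceeds $4\lambda$ with probability at most $e^{-2\lambda/3}$. There are at most $KT$ groups.

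These bounds hold conditionally on everything that precedes the call. By Lemma 11, the total failure probability is at most $3(d+1)(KT)^2e^{-2\lambda/9}$. This is at most $(2nKT)^{-2}$ for large $A_d$. ∎

**Lemma 13.** *On the event of Lemma 12, every call $\mathrm{Enclose}(v,t)$ returns an interval that contains $V(v)$. If $C(v)\le t$, this interval does not contain $\theta$.*

*Proof.* The first claim holds at the leaves, and is preserved by intersections, maxima and minima.

We prove the second claim by induction on the height. At a leaf, $C(v)\le t$ means $|\mu_v-\theta|\ge1/\sqrt t$, which exceeds the length of the interval. For an internal node we may assume, by symmetry, that $v$ is a max node. Consider a good trial. If one of its refinements returns an interval lying above $\theta$, then $\max_c\underline V_c>\theta$ and we are done. Assume that this does not happen.

Call a member of $S$ *open* while its upper endpoint is at least $\theta$. Let $\bar s\le\rho t$ be the smallest power of $\rho$ that is at least $s^*$. We show by induction on $s=1,\rho,\dots,\bar s$ that after iteration $s$, no member of cost at most $s$ is open.

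Before iteration $s$, every open member has cost greater than $s/\rho$. For $s=1$ this holds because costs are at least $1$, and for larger $s$ it is the induction hypothesis. Since $s^*>s/\rho$, every open member has $X_c>s/\rho$.

By (a), in the local phase each group has at most $4\lambda\rho t'/s$ open members. In the global phase, $S$ has at most $4\lambda\rho t/s$ open members. Open members have the largest upper endpoints, so all of them are refined. Those of cost at most $s$ receive an interval that does not contain $\theta$. By our assumption it lies below $\theta$. This completes the induction on $s$.

Thus no member of cost at most $s^*$ remains open. A decisive member always remains open, since its interval contains its value. By (b), $v$ therefore has no decisive child, and every child ends with an upper endpoint below $\theta$. Hence $\max_c\overline V_c<\theta$. ∎

*Proof of Theorem 9.* Lemma 11 bounds the time and the rounds. By Lemmas 12 and 13, with the stated probability the interval of the root contains $V(\text{root})>\theta$ and does not contain $\theta$. The output $c$ then satisfies $V(c)\ge\underline V_c>\theta$, so it is the best move. ∎

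## 5 Lower Bounds for Centralized Algorithms at Depth Two

In this section we show that, at depth two, speedup relative to $H$ is speedup over the best correct centralized algorithm on each instance, up to logarithmic factors.

Call a single-agent algorithm *reliable* if, on every Bernoulli instance with a unique best move, it halts with the best move with probability at least $2/3$. As in [18], we assume that the input is randomly permuted: the leaves below each move are shuffled before the algorithm starts.

There is a reliable algorithm with $\tilde O(H)$ expected pulls. For $T=1,2,4,\dots$, run the algorithm of Section 4 with $K=1$ and $\rho=2$, skipping budgets for which $u$ does not exist. Let $c$ be its output. Call $\mathrm{Enclose}(\text{root},t_0)$ again with $c$ removed, and stop if the upper endpoint returned is below $\underline V_c$.

A wrong stop requires a wrong leaf interval, so the total error is at most $\sum_T2(2nT)^{-2}\le1/6$. Once (11) holds, the root without the best move has cost at most $t_0$. By Lemmas 12 and 13, each such iteration then stops with probability at least $1-2(2nT)^{-2}$, which gives the bound on the expected number of pulls.

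The next theorem is the converse. Its swapping argument follows [17], and a related bound for a single move with a known threshold appears in [14].

**Theorem 14.** *Fix $\iota>0$. Suppose a reliable algorithm makes $M<\infty$ pulls in expectation on a Bernoulli instance of depth two with means in $[\iota,1-\iota]$. Then $H=O(M\ln(M+2))$, where the constant depends only on $\iota$.*

*Proof.* Let $Y_\ell$ be the number of pulls of leaf $\ell$, where leaves are named before the shuffle. Expectations refer to the given instance. Choose $\gamma\ge1$ such that Bernoulli laws with means $x,y\in[\iota/2,1-\iota/2]$ have divergence at most $\gamma(x-y)^2$. We first prove two claims.

**Claim 15.** *There is a constant $\xi=\xi(\iota)>0$ with the following property. Suppose that changing each mean $\mu_\ell$ by $g_\ell$, within $[\iota,1-\iota]$, makes another move at least as good as the original best move. Then $\sum_\ell\mathbb E\min\{1,g_\ell^2Y_\ell\}\ge\xi$.*

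*Proof of the claim.* The sum is continuous in the $g_\ell$. After a small perturbation, we may therefore assume that the new instance has a different, unique best move.

Let $x=\mathbb E\min\{1,\sum_\ell g_\ell^2Y_\ell\}$, which is at most the sum in the claim. Abort the run just before $\sum_\ell g_\ell^2Y_\ell$ would exceed $1$. The aborted runs on the two instances have divergence at most $\gamma x$.

Consider the event that the run outputs the original best move without being aborted. It has probability at least $2/3-x$ on the original instance, and at most $1/3$ on the new one. Pinsker's inequality gives $1/3-x\le\sqrt{\gamma x/2}$, so $x$ is bounded below by a positive constant. ∎

**Claim 16.** *If $a$ and $\ell$ are leaves below the same move and $0<s\le(\mu_a-\mu_\ell)^{-2}$, then $\mathbb EY_a\ge\frac{s}{32\gamma}\,\mathbb E\min\{1,Y_\ell/s\}$.*

*Proof of the claim.* The case $a=\ell$ is trivial. Otherwise let $s'=s/(8\gamma)$. Stop the run at the first request that takes the count of $a$ or of $\ell$ above $s'$, before its outcome is seen. Let $f_a$ be the number of requests for $a$ in the stopped run, divided by $s'$ and capped at $1$. Define $f_\ell$ in the same way.

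Compare the given instance with the one in which $\mu_a$ and $\mu_\ell$ are exchanged. The stopped runs have divergence at most $(\mathbb Ef_a+\mathbb Ef_\ell)/8$. Because of the shuffle, the mean of $f_\ell$ on the exchanged instance is $\mathbb Ef_a$. By (4),

$$
\mathbb Ef_\ell\le2\,\mathbb Ef_a+(\mathbb Ef_a+\mathbb Ef_\ell)/4,
$$

so $\mathbb Ef_\ell\le3\,\mathbb Ef_a$. If the run is stopped early, then $f_a$ or $f_\ell$ equals $1$. Hence $\min\{1,Y_\ell/s\}\le f_a+f_\ell$ always holds. Taking expectations, $\mathbb E\min\{1,Y_\ell/s\}\le4\,\mathbb Ef_a\le4\,\mathbb EY_a/s'$. ∎

*Choosing the threshold.* Let $V_1>V_2$ be the values of the two best moves. For $\theta\in[V_2,V_1]$, let $\phi(\theta)$ be the minimum of $(\mu_\ell-\theta)^2\,\mathbb EY_\ell$ over the leaves $\ell$ below the best move. Then $\phi(V_1)=0$. Lowering one such leaf to $V_2$ and applying Claim 15 shows that $\phi(V_2)\ge\xi$.

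By continuity there is a $\theta\in(V_2,V_1)$, different from all means, with $\xi/4<\phi(\theta)<\xi/2$. Write $C=C_\theta$. Every leaf $\ell$ below the best move has $C(\ell)\le4\,\mathbb EY_\ell/\xi$. So the best move has cost $O(M)$.

*The other moves.* Let $v$ be another move. Lower the leaf that attains $\phi(\theta)$ to $\theta$, and raise all decisive children of $v$ to $\theta$. Claim 15 gives

$$
\sum_{\ell\text{ decisive child of }v}\mathbb E\min\{1,Y_\ell/C(\ell)\}\ge\xi/2 .
$$

The leaves with $C(\ell)>4M/\xi$ contribute at most $\xi/4$. The costs of the others fall into $O(\ln(M+2))$ dyadic ranges $(s/2,s]$. Take the range that contributes most, and let $k$ be the number of decisive children of cost at most $s$. Some leaf $\ell$ with cost in this range satisfies

$$
\mathbb E\min\{1,Y_\ell/C(\ell)\}=\Omega\big(1/(k\ln(M+2))\big).
$$

For any child $a$ of $v$, the triangle inequality gives $\frac14\min\{C(a),C(\ell)\}\le(\mu_a-\mu_\ell)^{-2}$. Apply Claim 16 with the left-hand side as its parameter. We get

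$$
\mathbb EY_a=\Omega\big(\min\{C(a),s\}/(k\ln(M+2))\big).
$$

Summing over $a$ and using (1), we obtain $C(v)=O(\ln(M+2))\sum_a\mathbb EY_a$. Summing over all moves proves the theorem. ∎

## Appendix A: Probability Tools

**Concentration.** Let $X$ be a sum of $k$ independent variables with values in $[0,1]$. We use the following standard bounds.

- $\Pr[|X-\mathbb EX|\ge t]\le2e^{-2t^2/k}$ for $t\ge0$.
- $\Pr[X\le\mathbb EX/2]\le e^{-\mathbb EX/8}$.
- $\Pr[X\ge2\mu]\le e^{-\mu/3}$ for every $\mu\ge\mathbb EX$.

**Divergence.** Bernoulli laws with means $x$ and $y$ have KL divergence at most $(x-y)^2/(y(1-y))$. Pinsker's inequality states that $|P(A)-Q(A)|\le\sqrt{\mathrm{KL}(P\|Q)/2}$ for every event $A$.

We use the chain rule in the following form. Run an algorithm on two fixed instances, up to a stopping time. The divergence between the two transcripts is the sum, over the arms, of the expected number of pulls on the first instance times the divergence of one pull.

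**Hellinger distance.** The quantity $\mathrm{Hel}(P,Q)$ is symmetric, jointly convex, and at most $\mathrm{KL}(P\|Q)$. It does not increase when the same function is applied to both samples.

To prove (4), write $\sqrt{P(x)}=\sqrt{Q(x)}+(\sqrt{P(x)}-\sqrt{Q(x)})$ and square. This gives

$$
P(x)\le2Q(x)+2\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2 .
$$

Multiply by $f(x)\in[0,t]$ and sum over $x$. On a general probability space, the same proof applies to densities.
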